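\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs,enumitem,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=*}

\title{Sharp worst-case rates and central limit theorems for Gibbs samplers in rank-deficient linear mixed models with scale-mixture random effects}
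\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo standard errors for linear mixed models with heavy-tailed random effects have been justified by proving geometric ergodicity of the three-block Gibbs sampler, under conditions on the tails of the mixing laws. We determine what remains without these conditions. The errors are normal, the priors are proper normal and gamma laws, and the random-effects design is rank deficient. The random effects are arbitrary scale mixtures of normals with bounded densities, whose mixing laws are equivalent along finite grids of tail parameters. From starting points with no zero block of random effects, the total variation distance after $n$ steps is $o\{n^{-\gamma}(\log n)^{-\gamma'/2}\}$, with exponents determined by ranks of submatrices of the design. For every such design we construct mixing laws showing that this order cannot be improved. With individual latent weights, both exponents equal the Kruskal rank of the design. Requiring a moment of any fixed order raises the exponents but does not ensure geometric ergodicity. The central limit theorem for regression coefficients, log-scales and probabilities of tail parameters holds for all the mixing laws if and only if $\gamma\ge1$. This covers individual weights whenever the design has no zero column. When three random coefficients share a weight and a subject is observed only once, the central limit theorem can fail for a regression coefficient, for almost every data set.
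\end{abstract}

\noindent\textbf{Keywords:} heavy-tailed random effects; Kruskal rank; lower bound; Markov chain central limit theorem; shared weights; weighted Poincar\'e inequality.

\section{Introduction}\label{sec:intro}

Robust linear mixed models attach a latent precision weight to each random effect, or to each subject's vector of random effects. The law of the weights, called the mixing law, determines the tails. The posterior is usually explored by updating in turn the precisions, the weights, and the fixed and random effects. Error bars for the resulting averages rest on a Markov chain central limit theorem (CLT), which is normally deduced from geometric ergodicity \citep{Jones2004}.

For normal random effects, geometric ergodicity was proved by \citet{RomanHobert2015} and \citet{AbrahamsenHobert2017}. \citet{DHa} treated scale mixtures of normals. \citet{DHb}, whose model we adopt, allowed several scales together with a rank-deficient design, tail parameters on finite grids and shared weights, and \citet{DHc} added heavy-tailed errors. These theorems impose lower bounds (C1)--(C2) on the shapes of the gamma priors, and conditions (H1)--(H2) on the conditional moments of a weight, chiefly when its random effect is large. The latter have been verified for the Student-$t$, slash and other standard families.

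In regression with scale-mixture errors, proper priors and no random effects, tail conditions are unnecessary: a mixing law with a finite moment of order $\frac12$ already gives uniform ergodicity (\citealp{Hamura2024}; \citealp[Proposition~1]{DHc}). This suggests two questions for mixed models. Can (H1)--(H2) be dropped, or replaced by a moment condition on the random effects? If not, how slow can the sampler be, and do the standard errors remain valid?

We answer both questions for every rank-deficient design. Of the hypotheses of \citet{DHb} we keep only the standing assumption (A0), which makes the sampler well defined and ergodic. The main results are the following.

Theorem~\ref{thm:rate} finds the worst-case rate of convergence over all mixing laws that give the random effects a finite moment of order $\alpha\ge0$. From any starting point with no zero block of random effects, the total variation distance is $o\{n^{-\gamma}(\log n)^{-\gamma'/2}\}$, and no sequence of smaller order is a valid bound for the whole class. The exponents are always finite, so no moment condition of fixed order can replace (H1)--(H2). With individual weights and $\alpha=0$, the rate is $(n\sqrt{\log n})^{-k_Z}$, where $k_Z$ is the Kruskal rank of the design (Proposition~\ref{prop:designs}). The worst case is thus governed by the smallest linear dependency among the columns, whatever the dimension of the null space.

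Theorem~\ref{thm:clt} shows that the CLT for regression coefficients, log-scales and probabilities of tail parameters holds throughout the class exactly when $\gamma\ge1$, and that batch means are then weakly consistent. With individual weights and no zero column, the standard errors therefore need none of (C1), (C2), (H1) and (H2). With one weight per subject and $\alpha=0$, the same is true exactly when the design of each subject has rank at least half its number of columns. Random intercepts and slopes with a subject observed once lie on this boundary, and quadratic growth curves lie beyond it. For the latter, Theorem~\ref{thm:beta} gives a mixing law under which the CLT fails for a regression coefficient and a log-scale, for almost every response vector.

The lower bounds come from contaminated normal laws with infinitely many, widely separated variances. Several linearly dependent random effects can be huge while cancelling in the likelihood, and their weights then stay small until one of these effects happens to be drawn close to zero. The upper bounds show that nothing worse can occur. They follow from a weighted Poincar\'e inequality, proved by returning the weights to a compact set one at a time (Proposition~\ref{prop:poincare}).

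Three other works are close to ours. \citet{PR2008} found non-geometric Gibbs samplers in heavy-tailed hierarchical models; there the random effects and their location are updated separately, and the cause is the relative tail weight of two levels. \citet{Awadelkarim2026} proved geometric ergodicity for generalized inverse Gaussian mixing laws with the model parameters fixed. \citet{Qin2026} bounded mixing times for scale-mixture targets with one mixing variable, through an isoperimetric constant of the law of its logarithm. We know of no earlier matching subgeometric bounds, or CLT threshold, for the present sampler. We use weak Poincar\'e inequalities \citep{RW2001,ALPW2022}, inequalities for products of projections \citep{BGM2011,CLM2023}, and the martingale method of \citet{KV1986} under the sector condition of \citet{Varadhan1995}. That long holding times can destroy a CLT is familiar from \citet{Roberts1999}.

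Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} gives the statements and Section~\ref{sec:proofs} proves them. Section~\ref{sec:app} evaluates the exponents for a longitudinal design, and Section~\ref{sec:disc} discusses the scope of the results. Appendix~\ref{app:clt} proves the CLT criterion that we use.

\section{Model and Gibbs sampler}\label{sec:model}

\subsection{Model}
The data are $y\in\R^N$, with designs $X$ of order $N\times p$ and $Z$ of order $N\times q$. The columns of $Z$ are divided into blocks $Z_b$, $b\in\B$. Block $b$ has $q_b$ columns, one weight $\eta_b$, and a component label $k(b)\in\{1,\dots,K\}$. The model is
\begin{align*}
y\mid\beta,u,\lambda&\sim\N_N(X\beta+Zu,\lambda_0^{-1}I),\\
u_b\mid\lambda,d,\eta&\sim\N_{q_b}\big(0,(\lambda_{k(b)}\eta_b)^{-1}I\big),\qquad \eta_b\mid d\sim H_{b,d_{k(b)}},\qquad\text{independently over }b,\\
\beta&\sim\N_p(\mu_\beta,\Sigma_\beta),\qquad\lambda_k\sim\Ga(a_k,a_k'),\quad k=0,\dots,K .
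\end{align*}
The shapes $a_k$ and rates $a_k'$ are arbitrary positive numbers, and $\Sigma_\beta$ is positive definite. The tail parameters $d_1,\dots,d_K$ are independent, and the prior of $d_k$ charges every point of a finite grid $\mathcal D_k$. The mixing laws $H_{b,d}$ are probabilities on $(0,\infty)$. A priori, $\beta,\lambda_0,\dots,\lambda_K$ and $(d,\eta)$ are independent.

The weights are \emph{individual} if every $q_b$ is one. The design is \emph{subject-specific} if the blocks correspond to subjects and $Z_b$ vanishes outside the rows of subject $b$. Known shape matrices for the $u_b$ can be absorbed into the $Z_b$ without changing any rank \citep[proof of Corollary~4]{DHb}.

\subsection{The Markov chain}
Write $\theta=(\beta,u)$, $\omega=(d,\eta)$, $\zeta=(\lambda,\theta)$ and $s_b=\lambda_{k(b)}\norm{u_b}^2/2$. Let $\HH$ be the prior of $\omega$ and $\pi$ the posterior. One iteration draws the following three blocks from their full conditionals.
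\begin{enumerate}[label=(\roman*)]
\item The $\lambda_k$ are independent gamma variables, with shapes that do not depend on the state and rates at least $a_k'$.
\item The law of $\omega$ is proportional to $\prod_b\eta_b^{q_b/2}e^{-\eta_bs_b}\,\HH(d\omega)$.
\item The vector $\theta$ is normal, with density proportional to $e^{-F(\theta)/2}$, where
\[
F(\theta)=\lambda_0\norm{y-X\beta-Zu}^2+(\beta-\mu_\beta)^T\Sigma_\beta^{-1}(\beta-\mu_\beta)+\sum_b\lambda_{k(b)}\eta_b\norm{u_b}^2 .
\]
\end{enumerate}
We denote the chain by $\{\Phi_n\}_{n\ge0}$ and its kernel by $P$. In a state $z=(\lambda,d,\eta,\theta)$, each $\eta_b$ lies in the support of its mixing laws. We call $z$ \emph{regular} if $u_b\ne0$ for every $b$.

\section{Main results}\label{sec:results}

\subsection{Notation and standing assumptions}
Throughout, $\rank(Z)<q$ and $\alpha\ge0$ is fixed. Mixing laws are called \emph{admissible} if they satisfy the following two conditions.
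\begin{itemize}[leftmargin=3.2em]
\item[(A0)] For each $b$, the laws $H_{b,d}$, $d\in\mathcal D_{k(b)}$, have the same null sets, and $\int\eta^{q_b/2}H_{b,d}(d\eta)<\infty$.
\item[(M$_\alpha$)] $\int\eta^{-\alpha/2}H_{b,d}(d\eta)<\infty$ for all $b$ and $d$.
\end{itemize}
Given $(\lambda,d)$, the integral in (A0) is finite when the prior density of $u_b$ is bounded, and (M$_\alpha$) says that $\norm{u_b}^\alpha$ has a finite prior mean. For $\alpha=0$ only (A0) is required. Under (A0) the chain is Harris ergodic \citep[Lemma~4 and proof of Theorem~2]{DHb}.

For $S\subset\B$ let $r(S)$ be the rank of $Z_S=(Z_b)_{b\in S}$, and put
\[
\delta_b(S)=q_b+r(S\setminus\{b\})-r(S)\quad\text{if }b\in S,\qquad\delta_b(S)=0\quad\text{otherwise}.
\]
This is the deficiency $\delta_k$ of \citet{DHb}, computed for a weight block and within a submatrix. For $x\in[0,\infty)^\B$ and $\ell\ge0$, with $S_v(x)=\{b:x_b>v\}$, define
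\[
\rho(x)=\int_0^\infty r\{S_v(x)\}\,dv,\qquad U(x)=\rho(x)+\alpha\sum_bx_b,\qquad T_b(x,\ell)=\int_\ell^\infty\delta_b\{S_v(x)\}\,dv .
\]
Lemma~\ref{lem:gauss} explains these quantities. When $\eta_b=e^{-2x_b}$ for all $b$, the marginal likelihood has order $e^{-\rho(x)}$, and the probability of drawing $u_b$ at a scale no larger than $e^\ell$ has order $e^{-T_b(x,\ell)}$.

For $L>0$, call $x\ne0$ an \emph{$(L,\ell)$-trap} if $T_b(x,\ell)\ge L$ whenever $x_b>0$, and let
\[
G(L,\ell)=\min\{U(x):x\text{ is an }(L,\ell)\text{-trap}\}.
\]
This minimum is computed by finitely many linear programs.

\begin{lemma}\label{lem:lp}
There are finite constants $\gamma,\gamma'\ge0$ and $\ell_0,C_0>0$, and a non-empty set $S^*\subset\B$, such that $G(L,\ell)=\gamma L+\gamma'\ell$ for $0\le\ell\le\ell_0L$. For $0<\ell\le\ell_0L$, the minimum is attained at a trap with support $S^*$ and $L/q\le x_b\le C_0L$ for $b\in S^*$.
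\end{lemma}

The exponents depend only on $Z$, its division into blocks, and $\alpha$. We set
\[
\varphi(t)=t^{-\gamma}(\log t)^{-\gamma'/2},\qquad t\ge2 .
\]

\subsection{The worst-case rate}

\begin{theorem}\label{thm:rate}
\leavevmode
\begin{enumerate}
\item For all admissible mixing laws and every regular state $z$,
\[
\norm{P^n(z,\cdot)-\pi}_\TV=o\{\varphi(n)\}.
\]
\item Let $\epsilon_n>0$ tend to zero. There are admissible mixing laws on $(0,1]$, with singleton grids, such that
\[
\limsup_{n\to\infty}\frac{\norm{P^n(z,\cdot)-\pi}_\TV}{\epsilon_n\,\varphi(n)}=\infty
\]
for all $y$ and $X$, all values of the prior hyperparameters and every regular state $z$.
\end{enumerate}
\end{theorem}

In particular, for every rank-deficient design and every $\alpha$, some admissible mixing laws give a chain that is not geometrically ergodic, however large the gamma shapes are.

\subsection{Individual and shared weights}
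The Kruskal rank $k_Z$ is the largest $k$ such that every $k$ columns of $Z$ are linearly independent \citep{Kruskal1977}. It is zero exactly when $Z$ has a zero column.

\begin{proposition}\label{prop:designs}
\leavevmode
\begin{enumerate}
\item With individual weights, $\gamma=\gamma'=k_Z+\alpha(k_Z+1)$.
\item For a subject-specific design, with $r_b=\rank(Z_b)$, $(\gamma,\gamma')$ is the lexicographically smallest of the pairs
\[
\Big(\frac{r_b+\alpha}{q_b-r_b},\ r_b+\alpha\Big),\qquad b\in\B,\ r_b<q_b .
\]
\end{enumerate}
In both cases, Theorem~\ref{thm:rate}(b) holds with one mixing law common to all the blocks.
\end{proposition}

For example, suppose that $Z$ consists of the indicators of two crossed factors, with individual weights, and that the only dependency is that each set of indicators sums to one. Then $k_Z=q-1$. A design with two proportional columns and no zero column has $k_Z=1$, although its null space may also be one-dimensional.

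\subsection{Monte Carlo standard errors}
A \emph{monitored function} is a linear combination of the coordinates of $\beta$, the $\log\lambda_k$ and the indicators $\one\{d_k=d\}$. These are the quantities for which \citet{DHb} justify standard errors. We say that the CLT holds for $g$ if $n^{-1/2}\sum_{i<n}\{g(\Phi_i)-\pi(g)\}$ converges in law to $\N(0,\sigma_g^2)$ for some $\sigma_g^2\in[0,\infty)$. By Harris ergodicity, this does not depend on the starting point, regular or not.

\begin{theorem}\label{thm:clt}
\leavevmode
\begin{enumerate}
\item If $\gamma\ge1$, the CLT holds for every monitored function and all admissible mixing laws. From any starting point, the batch-means estimator converges in probability to $\sigma_g^2$ whenever the length and the number of the batches tend to infinity.
\item If $\gamma<1$, then for all $y$, $X$ and hyperparameters of the priors of $\beta$ and $\lambda$, there are grids with at most two points, uniform priors on them and admissible mixing laws for which the CLT fails for an indicator $\one\{d_k=d\}$.
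\end{enumerate}
\end{theorem}

Since monitored functions form a linear space, part (a) includes the multivariate CLT and the consistency of multivariate batch means. At $\gamma=1$ it is not obtained by summing the bound in Theorem~\ref{thm:rate}: for $k_Z=1$ and $\alpha=0$, the series $\sum_n\varphi(n)$ diverges. Proposition~\ref{prop:designs} makes the threshold explicit.

\begin{corollary}\label{cor:clt}
With individual weights, the CLT holds for all monitored functions and all admissible laws if and only if $\alpha>0$ or $Z$ has no zero column. For a subject-specific design, this is the case if and only if $q_b\le2\rank(Z_b)+\alpha$ for every subject $b$.
\end{corollary}

Below the threshold, the failure can also reach the regression coefficients, with no unknown tail parameter.

\begin{theorem}\label{thm:beta}
Consider a subject-specific design in which the blocks are non-zero and have a common size $q_0>2+\alpha$. Suppose that a subject $b_1$ has one observation, and that the corresponding row of $X$ is non-zero. There is an admissible mixing law, known and common to all subjects, such that for Lebesgue-almost every $y$ the CLT fails for $\log\lambda_{k(b_1)}$ and for at least one coordinate of $\beta$.
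\end{theorem}

\section{Proofs}\label{sec:proofs}

After a translation of $\beta$ and $y$, we assume $\mu_\beta=0$. Positive constants $c$ and $C$ may change between occurrences. They may depend on the model, the data and, when one is specified, the starting point. They never depend on $\omega$, $\ell$, a test function or an iteration index. We write $A\asymp A'$ for $cA\le A'\le CA$, and $|\lambda|=\sum_k\lambda_k$. The norm and inner product of $L^2(\pi)$ are $\norm\cdot_\pi$ and $\langle\cdot,\cdot\rangle$.

\subsection{Proofs of Lemma~\ref{lem:lp} and Proposition~\ref{prop:designs}}

By rank--nullity, $\delta_b(S)$ is the dimension of the projection of the null space of $Z_S$ onto block $b$. It therefore lies in $[0,q_b]$ and is non-decreasing in $S$. Hence $\rho$, $U$ and $T_b$ are non-decreasing in $x$, and $T_b$ is non-increasing in $\ell$. They are positively homogeneous in $(x,\ell)$. They are also Lipschitz, since the integrands are bounded and $S_v(x)\ne S_v(x')$ only for $v$ in a set of length at most $\sum_b|x_b-x_b'|$.

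Let $b(i)$ be the block of column $i$, and let $x^{b,\ell}$ be $x$ with $x_b$ replaced by $\min(x_b,\ell)$. Then
\begin{equation}\label{eq:rank}
\rho(x)=\max_{\mathcal I}\sum_{i\in\mathcal I}x_{b(i)},\qquad T_b(x,\ell)=q_b(x_b-\ell)^+-\rho(x)+\rho(x^{b,\ell}),
\end{equation}
where $\mathcal I$ runs over the linearly independent sets of columns. For the first identity, note that $\mathcal I$ contains at most $r\{S_v(x)\}$ columns of $Z_{S_v(x)}$, and that extending bases along these nested sets gives equality for all $v$ at once. For the second, $S_v(x^{b,\ell})$ equals $S_v(x)\setminus\{b\}$ when $\ell\le v<x_b$ and equals $S_v(x)$ otherwise.

\emph{Proof of Lemma~\ref{lem:lp}.} If $S$ is minimal among the sets for which $Z_S$ has dependent columns, then $\delta_b(S)\ge1$ for all $b\in S$, so $(L+\ell)\one_S$ is a trap. Every trap satisfies $x_b\ge\ell+L/q_b$ on its support.

By homogeneity take $L=1$. Fix a non-empty support $S$ and an ordering of its coordinates. On the polyhedron where $x$ has this ordering and $x_b\ge\ell$ for $b\in S$, the functions $U$ and $T_b$ are linear in $(x,\ell)$. Thus $G(1,\ell)$ is the least of the values of finitely many linear programs with non-negative objective. As a function of $\ell$, each value is piecewise affine on a closed interval, with finitely many pieces, and infinite elsewhere. On some interval $(0,\ell_0]$, one program therefore gives the minimum and its value is affine; let $S^*$ be its support. Since $T_b(x,0)-q\ell\le T_b(x,\ell)\le T_b(x,0)$,
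\[
G(1,0)\le G(1,\ell)\le(1+q\ell)\,G(1,0).
\]
So the affine formula extends to $\ell=0$ and has non-negative coefficients.

Finally $U(x)\ge\{\rank(Z_b)+\alpha\}x_b$, which bounds the minimizers unless $\alpha=0$ and some $Z_b$ is zero. In that case $G=0$, and we take $S^*=\{b\}$ and $x_b=\ell+L/q_b$. \qed

\emph{Proof of Proposition~\ref{prop:designs}.} (a) The support $S$ of a trap indexes dependent columns, so $|S|\ge k_Z+1$ and $r(S)\ge k_Z$. Since $x_b\ge L+\ell$ on $S$, we get $U(x)\ge(L+\ell)\{k_Z+\alpha(k_Z+1)\}$. Equality holds for $(L+\ell)\one_S$ when $S$ is a smallest dependent set.

(b) Here $r(S)=\sum_{b\in S}r_b$, so $U(x)=\sum_b(r_b+\alpha)x_b$ and $T_b(x,\ell)=(q_b-r_b)(x_b-\ell)^+$. A cheapest trap can be supported on one subject, and $G(L,\ell)=\min_b(r_b+\alpha)\{\ell+L/(q_b-r_b)\}$ over the subjects with $r_b<q_b$.

In both cases the minimizers just described are constant on their support. With this choice, the construction of Section~\ref{sec:lower} gives the same law to all the blocks. \qed

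\subsection{Gaussian estimates}

From now on $x=x(\eta)$ denotes the vector with coordinates $x_b=\frac12\max(0,-\log\eta_b)$. Let $\varpi$ be the prior density of $\lambda$, and $J(\lambda,\eta,\theta)$ the joint density of $(y,\theta)$ given $(\lambda,\eta)$. It depends on $\eta$ only through the factor $\prod_b\eta_b^{q_b/2}e^{-\eta_bs_b}$. The integral $m(\lambda,\eta)=\int J\,d\theta$ is the $\N_N(0,V_{\lambda,\eta})$ density at $y$, where
\[
V_{\lambda,\eta}=\lambda_0^{-1}I+X\Sigma_\beta X^T+\sum_b(\lambda_{k(b)}\eta_b)^{-1}Z_bZ_b^T .
\]
With $m(\eta)=\int m(\lambda,\eta)\varpi(\lambda)\,d\lambda$, we have $\pi(d\omega)\propto m(\eta)\HH(d\omega)$ and $\pi(\zeta\mid\omega)=\varpi J/m(\eta)$. The last formula defines the conditional law for every $\eta\in(0,\infty)^\B$.

The conditional mean $\hat\theta=(\hat\beta,\hat u)$ of $\theta$ given $(\lambda,\eta)$ minimizes $F$. From $F(\hat\theta)\le F(0)$ and the form of the precision matrix,
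\begin{equation}\label{eq:mean}
\hat\beta^T\Sigma_\beta^{-1}\hat\beta+\sum_b\lambda_{k(b)}\eta_b\norm{\hat u_b}^2\le\lambda_0\norm y^2,\qquad\Var(\beta\mid\lambda,\eta)\preceq\Sigma_\beta .
\end{equation}

\begin{lemma}\label{lem:gauss}
For admissible mixing laws the following hold.
\begin{enumerate}
\item $m(\eta)\asymp e^{-\rho(x)}$ and $\pi(e^{U(x)})<\infty$.
\item $\sup_\omega\E(g^2\mid\omega)<\infty$ for every monitored function $g$.
\item There is $M\ge1$ such that $\pi(s_b\le Me^{2\ell}\mid\omega)\asymp e^{-T_b(x,\ell)}$ for all $b$, $\omega$ and $\ell\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $V_{1,\eta}$ for $V_{\lambda,\eta}$ with all $\lambda_k=1$. It lies between two constant multiples of $I+\sum_b\eta_b^{-1}Z_bZ_b^T$. Expanding in principal minors and using \eqref{eq:rank},
\[
\det V_{1,\eta}\asymp\sum_{\mathcal I}\det(Z_{\mathcal I}^TZ_{\mathcal I})\prod_{i\in\mathcal I}\eta_{b(i)}^{-1}\asymp e^{2\rho(x)},
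\]
where $Z_{\mathcal I}$ is formed by the columns in $\mathcal I$. Weights larger than one do not affect the largest product, because subsets of independent sets are independent. Since $V_{\lambda,\eta}\succeq(1+|\lambda|)^{-1}V_{1,\eta}$,
\begin{equation}\label{eq:mupper}
m(\lambda,\eta)\le C(1+|\lambda|)^{N/2}e^{-\rho(x)} .
\end{equation}
For $\lambda\in[1,2]^{K+1}$ we have $\frac12I\preceq V_{\lambda,\eta}\preceq V_{1,\eta}$, so $m(\lambda,\eta)\ge ce^{-\rho(x)}$. Integrating against $\varpi$ gives the first claim. Then $\pi(e^U)\le C\int\prod_b\max(1,\eta_b^{-\alpha/2})\,d\HH$, which is finite by (M$_\alpha$) and independence given $d$.

(b) By (a) and \eqref{eq:mupper}, $\pi(\lambda\mid\omega)\le C(1+|\lambda|)^{N/2}\varpi(\lambda)$. This bounds the conditional moments of $\log\lambda_k$ and $\lambda_0$, and \eqref{eq:mean} then bounds $\E(\norm\beta^2\mid\omega)$.

(c) Put $t=e^{-2\ell}$, and let $\eta^+$ be $\eta$ with $\eta_b$ increased by $t$. From the form of $J$,
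\[
\phi(t):=\E(e^{-ts_b}\mid\omega)=\Big(\frac{\eta_b}{\eta_b+t}\Big)^{q_b/2}\frac{m(\eta^+)}{m(\eta)} .
\]
The first factor has order $e^{-q_b(x_b-\ell)^+}$, and $x(\eta^+)$ is within distance $\frac12\log2$ of $x^{b,\ell}$. By (a) and \eqref{eq:rank}, $\phi(t)\asymp e^{-T_b(x,\ell)}$. As $T_b$ is Lipschitz in $\ell$, $\phi(t/2)\le C\phi(t)$. Now
\[
e^{-M}\pi(s_b\le M/t\mid\omega)\le\phi(t)\le\pi(s_b\le M/t\mid\omega)+e^{-M/2}\phi(t/2),
\]
and for a large fixed $M$ the last term is at most $\phi(t)/2$.
\end{proof}

Let $P_1,P_2,P_3$ be the kernels of steps (i), (ii) and (iii), so that $P=P_1P_2P_3$. For a starting point $z$, let $\mu_z=P(z,\cdot)P_1$. Since $P_1P=P$, we have $P^{n+1}(z,\cdot)=\mu_zP^n$ for $n\ge1$. Moreover, the weights at times $1,2,\dots$ under $z$ have the joint law of the weights at times $0,1,\dots$ under $\mu_z$.

\begin{lemma}\label{lem:start}
If $z$ is regular, then $\mu_z\le C\pi$, and $P(z,\{\omega\in A\})\le C\int_A\prod_b\eta_b^{q_b/2}\,\HH(d\omega)$ for every measurable $A$.
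\end{lemma}

\begin{proof}
Let $\eta'$ and $\theta'$ be the coordinates of $z$. After one step, the law of $(\lambda,\omega)$ is a constant multiple of
\[
\Xi(\lambda)\,\varpi(\lambda)J(\lambda,\eta,\theta')\,d\lambda\,\HH(d\omega),\qquad\Xi(\lambda)=\frac{J(\lambda,\eta',\theta')}{\int J(\lambda,\eta,\theta')\,\HH(d\omega)} .
\]
Every neighbourhood of $\eta'$ has positive prior mass. Restricting the denominator to a small one gives $\Xi(\lambda)\le C_\epsilon e^{\epsilon|\lambda|}$ for each $\epsilon>0$. Fix $\epsilon<\frac12\min_ka_k'$. The second claim follows from $J\le C(1+|\lambda|)^{(N+q)/2}\prod_b\eta_b^{q_b/2}$.

The density of $P(z,\cdot)$ with respect to $\pi$ is a constant multiple of $\Xi(\lambda)\pi(\theta'\mid\lambda,\eta)$. With $\tau_b=\lambda_{k(b)}\eta_b$, Hadamard's inequality for the precision matrix gives
\[
\pi(\theta'\mid\lambda,\eta)\le C(1+\lambda_0)^{p/2}\prod_b(1+\lambda_0+\tau_b)^{q_b/2}\exp\big(-\tau_b\norm{u_b'-\hat u_b}^2/2\big).
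\]
By \eqref{eq:mean}, either $\tau_b\le4\lambda_0\norm y^2/\norm{u_b'}^2$ or $\norm{u_b'-\hat u_b}\ge\norm{u_b'}/2>0$. In both cases the factor for $b$ is at most $C(1+\lambda_0)^{q_b/2}$. The density of $P(z,\cdot)$ is therefore at most $Ce^{2\epsilon|\lambda|}$. The density of $\mu_z$ is its conditional expectation given $(\omega,\theta)$, which is bounded by (i).
\end{proof}

\subsection{Elimination of the scales}

On $L^2(\pi)$ the $P_i$ are orthogonal projections. Put $\En(f)=\sum_{i=1}^3\norm{f-P_if}_\pi^2$. Then
\begin{equation}\label{eq:proj}
\tfrac16\En(f)\le\norm f_\pi^2-\norm{Pf}_\pi^2\le2\langle f,(I-P)f\rangle,\qquad|\langle g,(I-P)f\rangle|\le2\{\En(g)\En(f)\}^{1/2},
\end{equation}
and the same holds for the adjoint $P^*=P_3P_2P_1$. The first inequality is the argument of \citet{BGM2011} and \citet[Lemma~3.4]{CLM2023}.

To check \eqref{eq:proj}, let $f_0=f$ and $f_i=P_{4-i}f_{i-1}$. By orthogonality, $D:=\norm f_\pi^2-\norm{Pf}_\pi^2=\sum_i\norm{f_{i-1}-f_i}_\pi^2$. Then $\norm{f-P_{4-i}f}_\pi^2\le\norm{f-f_i}_\pi^2\le iD$, which gives the first inequality. The second is $\norm{f-Pf}_\pi^2\ge0$. Finally,
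\[
|\langle g,(I-P)f\rangle|=\Big|\sum_i\langle g-P_{4-i}g,\,f_{i-1}-f_i\rangle\Big|\le\{\En(g)D\}^{1/2},
\]
and the case $g=f$ shows that $D\le4\En(f)$.

The next lemma says that, with the weights frozen, the other two blocks mix at a rate that is uniform in the weights. It is the reason why no lower bound on the gamma shapes appears in our results.

\begin{lemma}\label{lem:scales}
$\norm{f-\E(f\mid\omega)}_\pi^2\le C\En(f)$ for all $f\in L^2(\pi)$.
\end{lemma}

\begin{proof}
Fix $\omega$, write $\mu$ for $\pi(\cdot\mid\omega)$ and its marginal and conditional densities, and take norms in $L^2(\mu)$. Let $h(\lambda)=P_3f$, $g(\theta)=P_1f$ and $D=\norm{h-g}\le\norm{f-P_1f}+\norm{f-P_3f}$. It suffices to show that $h$ is within $CD$ of a constant, and then to integrate over $\omega$. Let $\psi(\lambda)=\E\{(h-g)^2\mid\lambda,\omega\}$, so that $\mu(\psi)=D^2$.

Suppose that $\lambda\le\lambda'\le t\lambda$ coordinatewise and $\max_k\lambda_k'\le R$. Then $R^{-1}I\preceq V_{\lambda',\eta}\preceq V_{\lambda,\eta}$ and $J(\lambda',\eta,\theta)\le t^{(N+q)/2}J(\lambda,\eta,\theta)$. Consequently
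\begin{equation}\label{eq:compare}
m(\lambda,\eta)\le e^{R\norm y^2/2}m(\lambda',\eta),\qquad\mu(\theta\mid\lambda')\le C_{R,t}\,\mu(\theta\mid\lambda).
\end{equation}
For $R,t>1$ to be chosen, cover the range of $\lambda$ by the sets
\[
B_*=[R/t,R]^{K+1},\qquad B_\infty=\{\max_i\lambda_i>R\},\qquad B_k=\{\max_i\lambda_i\le R,\ \lambda_k<R/t\},\quad 0\le k\le K .
\]

\emph{The set $B_*$.} Subtract from $f$ the mean of $g$ under $\mu(\theta\mid\lambda')$, with $\lambda'=(R,\dots,R)$. Jensen's inequality and \eqref{eq:compare} give $h^2\le C_{R,t}\psi$ on $B_*$, so $\norm{h\one_{B_*}}\le C_{R,t}D$.

\emph{The set $B_\infty$.} By (i) we can choose $R$ so that $\mu(B_\infty\mid\theta)\le\frac1{16}$ for all $\theta$ and $\omega$. Then $\norm{h\one_{B_\infty}}\le D+\frac14\norm g\le2D+\frac14\norm h$.

\emph{The sets $B_k$.} Let $\Theta$ multiply $\lambda_k$ by $t$. On $B_k$ we have $\varpi(\lambda)\le t^{1-a_k}e^{a_k'R}\varpi(\Theta\lambda)$. By \eqref{eq:compare}, $\mu(\lambda)\le C_Rt^{1-a_k}\mu(\Theta\lambda)$ there, with $C_R$ independent of $t$. A change of variable gives
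\begin{equation}\label{eq:push}
\int_{B_k}w(\Theta\lambda)\mu(\lambda)\,d\lambda\le C_Rt^{-a_k}\mu(w)\qquad\text{for every function }w\ge0 .
\end{equation}
Compare both $h(\lambda)$ and $h(\Theta\lambda)$ with the mean of $g$ under $\mu(\theta\mid\Theta\lambda)$. By \eqref{eq:compare},
\[
\{h(\lambda)-h(\Theta\lambda)\}^2\le2C_{R,t}\psi(\lambda)+2\psi(\Theta\lambda)\qquad\text{on }B_k .
\]
Applying \eqref{eq:push} to $\psi$ and to $h^2$ yields $\norm{h\one_{B_k}}\le C_{R,t}D+(C_Rt^{-a_k})^{1/2}\norm h$.

Since every $a_k$ is positive, we can choose $t$ with $\sum_k(C_Rt^{-a_k})^{1/2}\le\frac14$. Adding the bounds gives $\norm h\le CD+\frac12\norm h$. None of the constants depends on $\omega$.
\end{proof}

\subsection{A weighted Poincar\'e inequality}

Let $x_S$ be $x$ with its coordinates outside $S$ set to zero, and define the depth
\[
\Delta_\ell(x)=\max_{\emptyset\ne S\subset\B}\ \min_{b\in S}T_b(x_S,\ell).
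\]
If $\Delta_\ell(x)\ge L>0$, then some $x_S$ is an $(L,\ell)$-trap. As $U$ is non-decreasing,
\begin{equation}\label{eq:depth}
\Delta_\ell(x)\ge L\quad\Longrightarrow\quad U(x)\ge G(L,\ell).
\end{equation}

\begin{proposition}\label{prop:poincare}
There are constants $C,C_1$ such that every $f\in L^2(\pi)$ has a constant $\bar f$, with $|\bar f|\le\sup|f|$, for which
\[
\int\frac{(f-\bar f)^2}{e^{\Delta_\ell(x)}+\exp(C_1e^{2\ell})}\,d\pi\le C\En(f)\qquad\text{for all }\ell\ge0 .
\]
\end{proposition}

\begin{proof}
Let $h(\omega)=\E(f\mid\omega)$, $g(\zeta)=P_2f$ and $\psi(\omega)=\E\{(h-g)^2\mid\omega\}$. By Lemma~\ref{lem:scales}, both $\norm{f-h}_\pi^2$ and $\pi(\psi)$ are at most $C\En(f)$. It is therefore enough to bound the integral, with $h$ in place of $f$, by $C\pi(\psi)$. For any probability $\sigma$ on the values of $\zeta$, Jensen's inequality shows that
\begin{equation}\label{eq:overlap}
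\sigma\le\Lambda\,\pi(\cdot\mid\omega)\quad\Longrightarrow\quad\{h(\omega)-\sigma(g)\}^2\le\Lambda\,\psi(\omega).
\end{equation}

\emph{Replacing weights.} Choose $R$ so that $[1/R,R]$ has positive mass under every mixing law. Draw $\omega=(d,\eta)$ from the posterior. Given $d$, and independently of $\eta$, draw independent $\eta_b^*$ from the laws $H_{b,d_{k(b)}}$ conditioned on $[1/R,R]$. Let $\omega^S=(d,\eta^S)$ keep $\eta_b$ for $b\in S$ and use $\eta_b^*$ elsewhere. Then $x(\eta^S)$ is within a bounded distance of $x_S$.

By Lemma~\ref{lem:gauss}(a) and monotonicity of $\rho$, $m(\eta)\le Cm(\eta^S)$. The law of $\eta_b^*$ is at most a constant times its prior. Integrating the discarded weights against their priors and using (A0), we obtain
\begin{equation}\label{eq:reset}
\E\Psi\le C\pi(\psi),\qquad\text{where }\Psi=\sum_{S\subset\B}\psi(\omega^S)\Big(1+\sum_{b\notin S}\eta_b^{q_b/2}\Big).
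\end{equation}

\emph{One replacement.} Let $b\in S$ and $S'=S\setminus\{b\}$. Take for $\sigma$ the law $\pi(\cdot\mid\omega^S)$ conditioned on $\{s_b\le Me^{2\ell}\}$. By Lemma~\ref{lem:gauss}(c),
\[
\sigma\le Ce^{T_b(x_S,\ell)}\,\one\{s_b\le Me^{2\ell}\}\,\pi(\cdot\mid\omega^S).
\]
By Lemma~\ref{lem:gauss}(a) and \eqref{eq:rank},
\[
\frac{\pi(\zeta\mid\omega^S)}{\pi(\zeta\mid\omega^{S'})}=\Big(\frac{\eta_b}{\eta_b^*}\Big)^{q_b/2}e^{-(\eta_b-\eta_b^*)s_b}\,\frac{m(\eta^{S'})}{m(\eta^S)}\le C\big(1+\eta_b^{q_b/2}\big)e^{Rs_b-T_b(x_S,0)} .
\]
Set $C_1=RM$. Since $T_b(x_S,\ell)\le T_b(x_S,0)$, the two displays give
\[
\sigma\le C\big(1+\eta_b^{q_b/2}\big)\exp(C_1e^{2\ell})\,\pi(\cdot\mid\omega^{S'}).
\]
Two applications of \eqref{eq:overlap} now yield
\[
\{h(\omega^S)-h(\omega^{S'})\}^2\le C\big\{e^{T_b(x_S,\ell)}+\exp(C_1e^{2\ell})\big\}\Psi .
\]

\emph{Conclusion.} Start from $S=\B$, and repeatedly remove an element $b\in S$ that minimizes $T_b(x_S,\ell)$. This minimum never exceeds $\Delta_\ell(x)$. After $|\B|$ removals,
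\[
\{h(\omega)-h(\omega^\emptyset)\}^2\le C\big\{e^{\Delta_\ell(x)}+\exp(C_1e^{2\ell})\big\}\Psi .
\]
The order of removal depends on $\omega$, which is harmless because $\Psi$ includes every subset. Let $\sigma_0$ be the conditional law of $\zeta$ when all the weights equal $R$, and put $\bar f=\sigma_0(g)$. The form of $J$ gives $\sigma_0\le C\pi(\cdot\mid\omega^\emptyset)$, so $\{h(\omega^\emptyset)-\bar f\}^2\le C\Psi$ by \eqref{eq:overlap}. Combine the last two bounds, divide by the factor in braces and use \eqref{eq:reset}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate}(a) and~\ref{thm:clt}(a)}

\emph{Proof of Theorem~\ref{thm:rate}(a).} For large $t$ take $L=\log t$ and $e^{2\ell}=L/C_1$, so that $0\le\ell\le\ell_0L$. By \eqref{eq:depth}, Lemmas~\ref{lem:lp} and~\ref{lem:gauss}(a), and dominated convergence,
\[
\varepsilon(t):=4\pi(\Delta_\ell\ge L)\le4e^{-G(L,\ell)}\,\pi\big(e^U\one\{\Delta_0\ge L\}\big)=o\{\varphi(t)\}.
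\]
Off the event $\{\Delta_\ell\ge L\}$, the denominator in Proposition~\ref{prop:poincare} is at most $2t$. With \eqref{eq:proj}, this gives the weak Poincar\'e inequality
\[
\Var_\pi f\le C_2t\,(\Var_\pi f-\Var_\pi Pf)+\varepsilon(t),\qquad|f|\le1 .
\]
Let $v_n=\sup_{|f|\le1}\Var_\pi(P^nf)$. Applying the inequality to $P^nf,\dots,P^{2n-1}f$ gives $v_{2n}\le e^{-n/(C_2t)}v_n+\varepsilon(t)$. Choose $t$ proportional to $n$, with $e^{-n/(C_2t)}=2^{-\gamma-2}$. Since $\varphi$ is regularly varying with index $-\gamma$, for large $n$
\[
\frac{v_{2n}}{\varphi(2n)}\le\frac12\,\frac{v_n}{\varphi(n)}+o(1).
\]
Hence $v_n=o\{\varphi(n)\}$ along the powers of two, and along all integers because $v_n$ is non-increasing. The same holds for the quantity $v_n^*$ defined from $P^*$.

Let $f_z=d\mu_z/d\pi$, which is bounded by Lemma~\ref{lem:start}. For a set $A$, with $i=\lfloor n/2\rfloor$,
\[
|P^{n+1}(z,A)-\pi(A)|=\big|\big\langle(P^*)^if_z-1,\ P^{n-i}\one_A-\pi(A)\big\rangle\big|\le C(v_i^*v_{n-i})^{1/2}.
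\]
The right-hand side is $o\{\varphi(n)\}$ and does not depend on $A$. \qed

For $g\in L^2(\pi)$ with $\pi(g)=0$, put $\norm g_{-1}=\sup\{\langle f,g\rangle:\En(f)\le1\}$. The following criterion is assembled from known methods in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
The CLT holds for such a function $g$ if and only if $\norm g_{-1}<\infty$. In that case the batch-means estimator is consistent in the sense of Theorem~\ref{thm:clt}(a).
\end{lemma}

\emph{Proof of Theorem~\ref{thm:clt}(a).} If $\gamma\ge1$, then \eqref{eq:depth} gives $\Delta_0\le U$. Let $g$ be a monitored function minus its posterior mean. By Lemma~\ref{lem:gauss}(a) and (b), $\pi(g^2e^U)<\infty$. Proposition~\ref{prop:poincare} with $\ell=0$ then gives
\[
\langle f,g\rangle^2=\langle f-\bar f,g\rangle^2\le\pi\big\{(f-\bar f)^2e^{-U}\big\}\,\pi(g^2e^U)\le C\En(f),
\]
and Lemma~\ref{lem:clt} applies. \qed

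\subsection{Proof of Theorem~\ref{thm:rate}(b)}\label{sec:lower}

\emph{The mixing laws.} Take $S^*$, $\ell_0$ and $C_0$ from Lemma~\ref{lem:lp}, and put $C_3=(q+\alpha)C_0$. We define atoms $\eta_{bj}$, $b\in S^*$, and coefficients $w_j$ recursively, starting from $\eta_{b0}=1$ and $w_1=\frac14$. At stage $j\ge1$, for an integer $n_j$ to be chosen, set
\[
\kappa_j=\frac{2(C_3+2)}{\min_{b\in S^*}\eta_{b,j-1}},\qquad t_j=jn_j,\qquad L_j=\log t_j,\qquad e^{2\ell_j}=\kappa_jL_j .
\]
For large $n_j$ we have $0<\ell_j\le\ell_0L_j$. Let $x^j$ be the $(L_j,\ell_j)$-trap given by Lemma~\ref{lem:lp}, and put
\[
\eta_{bj}=e^{-2x_b^j},\qquad\chi_j=w_j^{|S^*|}e^{-U(x^j)}=w_j^{|S^*|}\kappa_j^{-\gamma'/2}\varphi(t_j),\qquad w_{j+1}=\chi_j/t_j .
\]
The numbers $w_j$ and $\kappa_j$ are fixed before $n_j$. As $n_j\to\infty$, $\eta_{bj}$ tends to zero and $\chi_j/\varphi(n_j)$ has a positive limit. We can therefore choose $n_j>j$ so large that
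\begin{equation}\label{eq:choice}
t_j\ge1/w_j,\qquad\eta_{bj}\le\tfrac12\eta_{b,j-1},\qquad\chi_j\ge j\,\epsilon_{n_j}\varphi(n_j),\qquad\text{and, if }\gamma<1,\quad t_j\chi_j\ge j .
\end{equation}
Then $w_{j+1}\le w_j/4$ and $\sum_jw_j\le\frac13$.

For $b\in S^*$, let $H_b$ give mass $w_j\eta_{bj}^{\alpha/2}$ to $\eta_{bj}$ for each $j\ge1$, and the remaining mass to $1$. For $b\notin S^*$, let $H_b$ be any one of these laws. They are admissible, and they depend only on $Z$, its blocks, $\alpha$ and $(\epsilon_n)$.

For later use we allow any finite grids in $(0,1]$, with the admissible laws
\begin{equation}\label{eq:grid}
H_{b,d}=(1-d)H^\circ+dH_b,
\end{equation}
where $H^\circ$ is the point mass at one. Theorem~\ref{thm:rate}(b) is the case $\mathcal D_k=\{1\}$.

\emph{The mass of a trap.} Let $A_j=\{\eta_b=\eta_{bj}\text{ for all }b\in S^*\}$. On $A_j$ we have $x\ge x^j$ coordinatewise, with equality when all the other weights are one. Lemma~\ref{lem:gauss}(a) gives
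\begin{equation}\label{eq:mass}
\pi(A_j)\asymp\chi_j .
\end{equation}

\emph{The flow out of a trap.} Draw $(\omega,\zeta)$ from $\pi$, and then $\omega'=(d',\eta')$ from $\pi(\cdot\mid\zeta)$. Since $P_1$ and $P_3$ fix $\one_{A_j}$,
\[
\En(\one_{A_j})=\Pr(\omega\in A_j,\ \omega'\notin A_j)=\Pr\nolimits_\pi(\Phi_0\notin A_j,\ \Phi_1\in A_j).
\]
If $\omega\in A_j$ and $\omega'\notin A_j$, one of the following events occurs for some $b\in S^*$.

First, $s_b\le e^{2\ell_j}$. On $A_j$ we have $T_b(x,\ell_j)\ge T_b(x^j,\ell_j)\ge L_j$. By Lemma~\ref{lem:gauss}(c), this event has conditional probability at most $C/t_j$ given $\omega\in A_j$.

Second, $s_b>e^{2\ell_j}$ and $\eta_b'>\eta_{bj}$. Given $\zeta$ and $d'$, compare the tilted mass of the atoms in $[\eta_{b,j-1},1]$ with that of $\eta_{bj}$. When $s_b>\kappa_jL_j$, the conditional probability of $\eta_b'>\eta_{bj}$ is at most
\[
\frac{C\,e^{-s_b\eta_{b,j-1}}}{w_j\,\eta_{bj}^{(\alpha+q_b)/2}\,e^{-s_b\eta_{bj}}}\le C\,t_j^{1+C_3}e^{-s_b\eta_{b,j-1}/2}\le\frac C{t_j},
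\]
by \eqref{eq:choice}, $x_b^j\le C_0L_j$ and the definition of $\kappa_j$.

Third, $\eta_b'<\eta_{bj}$. The marginal law of $\omega'$ is the posterior, which is at most $C\HH$. The unconditional probability of this event is thus at most $C\sum_{i>j}w_i\le C\chi_j/t_j$.

Together with \eqref{eq:mass}, these bounds give
\begin{equation}\label{eq:flow}
\En(\one_{A_j})\le C\chi_j/t_j .
\end{equation}

\emph{Conclusion.} By \eqref{eq:rank}, $\sum_bq_bx_b^j-\rho(x^j)\ge T_{b'}(x^j,0)\ge L_j$ for any $b'\in S^*$. For a regular state $z$, the second part of Lemma~\ref{lem:start} therefore gives
\[
P(z,A_j)\le C\chi_j\exp\Big\{\rho(x^j)-\sum_bq_bx_b^j\Big\}\le C\chi_j/t_j .
\]
By $\mu_z\le C\pi$ and \eqref{eq:flow}, the probability of entering $A_j$ at any given later step is also at most $C\chi_j/t_j$. Hence $P^{n_j}(z,A_j)\le C\chi_j/j$. For large $j$, \eqref{eq:mass} and \eqref{eq:choice} give
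\[
\norm{P^{n_j}(z,\cdot)-\pi}_\TV\ge\pi(A_j)-P^{n_j}(z,A_j)\ge c\chi_j\ge cj\,\epsilon_{n_j}\varphi(n_j),
\]
which proves the claim. \qed

\subsection{Proofs of Theorems~\ref{thm:clt}(b) and~\ref{thm:beta}}

Let $\gamma<1$, and use the preceding construction with any sequence $\epsilon_n\to0$. For $g\in L^2(\pi)$, \eqref{eq:choice}, \eqref{eq:mass} and \eqref{eq:flow} give
\[
\norm{g-\pi(g)}_{-1}^2\ge\frac{\langle\one_{A_j},g-\pi(g)\rangle^2}{\En(\one_{A_j})}\ge cj\,\{\E(g\mid A_j)-\pi(g)\}^2 .
\]
By Lemma~\ref{lem:clt}, the CLT fails for $g$ unless
\begin{equation}\label{eq:necessary}
\E(g\mid A_j)\to\pi(g).
\end{equation}

\emph{Proof of Theorem~\ref{thm:clt}(b).} Let component $k$ contain a block of $S^*$. Use \eqref{eq:grid} with the uniform prior on $\mathcal D_k=\{\varepsilon,2\varepsilon\}$ and all other grids equal to $\{1\}$. Let $g=\one\{d_k=2\varepsilon\}$.

The marginal likelihood given $d_k=d$ is a polynomial in $d$ that is positive at zero, so $\pi(g)\to\frac12$ as $\varepsilon\to0$. Given $\eta$, the posterior odds of $2\varepsilon$ against $\varepsilon$ are
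\[
\prod_{b:k(b)=k}\frac{H_{b,2\varepsilon}(\{\eta_b\})}{H_{b,\varepsilon}(\{\eta_b\})}.
\]
A factor equals $2$ when $\eta_b\ne1$ and is at least $1-2\varepsilon$ otherwise. On every $A_j$ the odds are therefore at least $2(1-2\varepsilon)^q$. For small $\varepsilon$ we obtain $\pi(g)<0.55$ and $\E(g\mid A_j)>0.6$ for all $j$, so \eqref{eq:necessary} fails. \qed

\emph{Proof of Theorem~\ref{thm:beta}.} By Proposition~\ref{prop:designs}(b) and its proof, $\gamma=(1+\alpha)/(q_0-1)<1$ and we may take $S^*=\{b_1\}$. Give every subject the law $H_{b_1}$. Let the observation of subject $b_1$ be $y_1$, with rows $X_{(1)}$ and $Z_{(1)}$ of the designs, and let $k=k(b_1)$. Write $\pi^-$ for the posterior of $(\beta,\lambda)$ given the other observations.

Given $A_j$, the posterior of $(\beta,\lambda)$ is proportional to $\pi^-$ multiplied by the normal density at $y_1$ with mean $X_{(1)}\beta$ and variance $\lambda_0^{-1}+\norm{Z_{(1)}}^2/(\lambda_k\eta_{b_1j})$. After multiplication by a constant times $\eta_{b_1j}^{-1/2}$, this density is bounded by $\lambda_k^{1/2}$ and converges to $\lambda_k^{1/2}$. For $g=X_{(1)}\beta$ or $g=\log\lambda_k$, dominated convergence gives
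\[
\E(g\mid A_j)\to g^*:=\frac{\pi^-(g\lambda_k^{1/2})}{\pi^-(\lambda_k^{1/2})} .
\]

The difference $g^*-\pi(g)$ is a real analytic function of $y$. Indeed, the likelihood extends holomorphically in $y$, with modulus at most $\lambda_0^{N/2}\exp(\lambda_0\norm{\operatorname{Im}y}^2/2)$, and similarly without the first observation. For $\norm{\operatorname{Im}y}^2<a_0'$, these bounds remain integrable against the prior after multiplication by $(1+|g|)(1+\lambda_k^{1/2})$. The normalizing constants are positive for real $y$. A real analytic function that is not identically zero vanishes only on a null set, so it suffices to find one $y$ with $g^*\ne\pi(g)$.

For $g=X_{(1)}\beta$, take $y=(1,0,\dots,0)^T$. The symmetry $\beta\mapsto-\beta$ of $\pi^-$ gives $g^*=0$. The matrix $\Omega=V_{\lambda,\eta}-X\Sigma_\beta X^T$ is block diagonal by subject, so
\[
\E(g\mid\lambda,\eta)=\Omega_{11}^{-1}\,X_{(1)}\big(\Sigma_\beta^{-1}+X^T\Omega^{-1}X\big)^{-1}X_{(1)}^T>0,
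\]
and hence $\pi(g)>0$.

For $g=\log\lambda_k$, fix the other observations and average $\pi(g)$ over the predictive law of $y_1$. The result is $\pi^-(g)$. It is strictly smaller than $g^*$, because $\log\lambda_k$ and $\lambda_k^{1/2}$ have positive covariance under $\pi^-$. As $g^*$ does not depend on $y_1$, some $y_1$ gives $\pi(g)\ne g^*$.

Thus, for almost every $y$, \eqref{eq:necessary} fails for both functions. By Lemma~\ref{lem:clt}, the square-integrable functions that satisfy the CLT form a linear space, so the CLT fails for some coordinate of $\beta$. \qed

\section{Illustration: the design of the $\beta$-HCG study}\label{sec:app}

In the study analysed by \citet{DHb}, 52 of 173 women were measured once, each at a non-zero time, and the design for random intercepts and slopes has rank $q-52$. The remaining women therefore have blocks of rank two, and no column vanishes. With individual weights $k_Z=1$, and this is still true if a random quadratic term in time is added. With one weight per woman, the exponents are set by the women measured once. Table~\ref{tab:hcg} follows from Proposition~\ref{prop:designs} and Corollary~\ref{cor:clt}.

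\begin{table}[ht]
\centering\small
\caption{Worst-case exponents for the $\beta$-HCG design when the random effects have a finite moment of order $\alpha$. The last column gives the values of $\alpha$ for which the CLT holds for all monitored functions and all admissible laws.}\label{tab:hcg}
\medskip
\begin{tabular}{llccc}
\toprule
Random effects & Weights & $\gamma$ & $\gamma'$ & CLT guaranteed\\
\midrule
Intercept, slope & individual & $1+2\alpha$ & $1+2\alpha$ & $\alpha\ge0$\\
Intercept, slope & shared & $1+\alpha$ & $1+\alpha$ & $\alpha\ge0$\\
Intercept, slope, quadratic & individual & $1+2\alpha$ & $1+2\alpha$ & $\alpha\ge0$\\
Intercept, slope, quadratic & shared & $(1+\alpha)/2$ & $1+\alpha$ & $\alpha\ge1$\\
\bottomrule
\end{tabular}
\end{table}

Under (A0) alone, the first three models have worst-case rate $1/(n\sqrt{\log n})$ and asymptotically valid standard errors. In the fourth the rate is $1/\sqrt{n\log n}$, and a finite mean for the random effects is the weakest condition of the form (M$_\alpha$) that guarantees the CLT.

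\section{Discussion}\label{sec:disc}

The two conclusions of \citet{DHb} can be extended to very different degrees. For a rank-deficient design, geometric ergodicity requires more of the mixing laws than a moment of fixed order. The validity of Monte Carlo standard errors often requires nothing beyond (A0), and the inequality $\gamma\ge1$ says exactly when. Rank deficiency is essential to the lower bounds: if $Z$ has full column rank then $\Delta_\ell=0$, and the proof of Proposition~\ref{prop:poincare} gives an ordinary Poincar\'e inequality under (A0).

The results have some limits. They describe the worst case over a class, and the extremal laws are deliberately irregular; they do not contradict the geometric rates known for Student-$t$ or slash random effects. The lower bound is attained along a subsequence, and the constants are not suited to choosing a run length. The total variation bounds are proved for regular starting points only. The consistency of batch means is in probability, whereas geometric ergodicity also gives almost sure consistency for suitable batch lengths. Finally, we have assumed normal errors and known shape matrices. The corresponding exponents for the heavy-tailed errors of \citet{DHc} remain to be determined.

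\appendix
\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Sufficiency follows the method of \citet{KV1986} and \citet{Varadhan1995}, and the argument for batch means follows \citet{Carlstein1986}. Necessity uses the regenerative characterization of the CLT in \citet{BLL2008}; see also \citet{Chen1999}.

A fixed number of initial terms affects neither the CLT nor the limit of the batch-means estimator, and $P^i(z,\cdot)\to\pi$ in total variation for every $z$. We may therefore work with the stationary chain. Write $Y_n(g)=n^{-1/2}\sum_{i<n}g(\Phi_i)$.

\emph{A variance bound.} Suppose $\norm g_{-1}<\infty$, and let $h\in L^2(\pi)$ solve $h/n+(I-P)h=g$. Taking the inner product with $h$ and using \eqref{eq:proj} gives $\norm h_\pi^2/n+\langle h,(I-P)h\rangle\le C\norm g_{-1}^2$. Moreover,
\[
\sum_{i<n}g(\Phi_i)=\frac1n\sum_{i<n}h(\Phi_i)+h(\Phi_0)-h(\Phi_n)+\sum_{i=1}^n\{h(\Phi_i)-Ph(\Phi_{i-1})\}.
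\]
The last sum is a martingale with variance $n(\norm h_\pi^2-\norm{Ph}_\pi^2)$, and the other terms have $L^2$ norm at most $3\norm h_\pi$ in total. Hence
\begin{equation}\label{eq:var}
\sup_n\E\,Y_n(g)^2\le C\norm g_{-1}^2 .
\end{equation}

\emph{Sufficiency.} By Proposition~\ref{prop:poincare}, $\En^{1/2}$ is a norm on the centred functions of $L^2(\pi)$, and it comes from an inner product. By \eqref{eq:proj}, the form $\langle f,(I-P)h\rangle$ is bounded and coercive for this norm. Apply the Lax--Milgram theorem, on the completion, to the bounded functional $f\mapsto\langle f,g\rangle$. Approximating the solution by $h_j\in L^2(\pi)$ gives functions $g_j=(I-P)h_j$ with $\norm{g-g_j}_{-1}\to0$.

The partial sums of $g_j$ differ by an $L^2$-bounded term from a martingale with stationary, ergodic, square-integrable differences. By the martingale CLT, $Y_n(g_j)$ converges to a normal law, and its second moment converges to that of the limit. By \eqref{eq:var}, $Y_n(g_j)\to Y_n(g)$ in $L^2$, uniformly in $n$. Both properties therefore pass to $Y_n(g)$. In particular, the variables $Y_n(g)^2$ are uniformly integrable.

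\emph{Batch means.} With $a$ batches of length $l$, let $W_1,\dots,W_a$ be the batch sums of $g$ divided by $\sqrt l$. The estimator is the sample variance of the $W_i$. Their average has second moment $O(1/a)$ by \eqref{eq:var}. For a fixed level $v$ and $|i-i'|\ge2$, the covariance of $\min(W_i^2,v)$ and $\min(W_{i'}^2,v)$ is at most $v^2\int\norm{P^l(z,\cdot)-\pi}_\TV\,\pi(dz)$ in absolute value, and this tends to zero. The average of the truncated squares thus has vanishing variance. Uniform integrability removes the truncation and gives $a^{-1}\sum_iW_i^2\to\sigma_g^2$ in probability.

\emph{Necessity.} For states with $\max_b\eta_b\le R$ and $\norm\theta\le R$, the densities of steps (i) and (ii), with respect to $d\lambda$ and $\HH$, are bounded below by positive functions that do not depend on the state. For large $R$, this set has positive posterior mass, and on it $P(z,\cdot)\ge c\,\nu(\cdot)$ for a probability $\nu$.

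Split the chain accordingly, with indicators $\iota_n$ such that $\Phi_{n+1}$ is drawn from $\nu$ when $\iota_n=1$. Let $\tau=\min\{n\ge0:\iota_n=1\}$ and $\xi=\sum_{n=0}^\tau g(\Phi_n)$. Then
\begin{equation}\label{eq:kac}
\sum_{n\ge0}\Pr\nolimits_\nu(\tau\ge n,\ \Phi_n\in\cdot)=\E_\nu(\tau+1)\,\pi(\cdot),\qquad\E_\nu\tau<\infty .
\end{equation}
The result of \citet{BLL2008} that we need is this: for a Harris ergodic chain with such a minorization and a centred $g\in L^2(\pi)$, the CLT holds if and only if $\E_\nu\xi^2<\infty$.

Assume the CLT. By \eqref{eq:kac}, $h(z)=\E_z\xi$ is defined for $\pi$-almost every $z$ and $\nu(h)=0$. Conditioning on the first step gives $h-Ph=g$. Under $\Pr_\nu$, the martingale $\E(\xi\mid\Phi_0,\dots,\Phi_n,\iota_0,\dots,\iota_{n-1})$ starts at $h(\Phi_0)$ and has increments
\[
\one\{\tau\ge n\}\big\{g(\Phi_n)+(1-\iota_n)h(\Phi_{n+1})-h(\Phi_n)\big\}.
\]
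Orthogonality and \eqref{eq:kac} give
\[
\E_\nu\xi^2=\nu(h^2)+\E_\nu(\tau+1)\,\E_\pi\big\{g(\Phi_0)+(1-\iota_0)h(\Phi_1)-h(\Phi_0)\big\}^2 .
\]
Since $\E_\pi\{\iota_0h(\Phi_1)^2\}\le\nu(h^2)$, it follows that $D:=\E_\pi\{h(\Phi_0)-h(\Phi_1)\}^2$ is finite.

Let $h_v$ be $h$ clipped to $[-v,v]$. Clipping does not increase differences, so \eqref{eq:proj} gives $\En(h_v)\le12\langle h_v,(I-P)h_v\rangle\le6D$. By dominated convergence and \eqref{eq:proj}, for every $f\in L^2(\pi)$,
\[
\langle f,g\rangle=\E_\pi\big[f(\Phi_0)\{h(\Phi_0)-h(\Phi_1)\}\big]=\lim_{v\to\infty}\langle f,(I-P)h_v\rangle\le2\{6D\,\En(f)\}^{1/2}.
\]
Thus $\norm g_{-1}<\infty$. \qed

\end{document}
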